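# A short proof of the minimaxity criterion for a bounded parameter of a discrete distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a nonnegative discrete observation that is degenerate at zero when $\theta=0$, and the estimation of $\theta\in[0,m]$ under squared error loss. Marchand and Parsian (2006) gave conditions for a two-valued Bayes estimator to be minimax, assuming that the probability $G(\theta)$ of a zero observation has three derivatives of alternating signs. We give a short, self-contained proof of their theorem, in which minimaxity is read off from the first derivative of a single quotient. The minimaxity argument requires only $G'(0)<0$ and $G'(0)\le G'(\theta)\le 0$. It shows that their necessary condition $m\le m_0$ is then also sufficient, so that their second threshold $m_1$ can be dropped. Negative Binomial, Waring and mixed Poisson models serve as illustrations.

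*MSC:* 62C20; 62F10; 62F30

*Keywords:* Minimax estimation; Bounded parameter; Discrete distributions; Squared error loss

## 1. Introduction

When a parameter is known to lie in a short interval, a minimax estimator can often be found among the Bayes estimators for priors carried by the two endpoints. DasGupta (1985) established this in considerable generality, and Marchand and Strawderman (2004) survey the surrounding literature. For a given model, the question is how short the interval has to be.

Marchand and MacGibbon (2000) answered this question for a Binomial proportion in $[0,m]$ under squared error loss. Marchand and Parsian (2006, Theorem 1) then treated a whole class $C$ of discrete models, recalled in Section 2.1. They identified the candidate estimator $\delta^*$ and two thresholds, with $m\le m_0$ necessary and $m\le m_0\wedge m_1$ sufficient for its minimaxity. Their proof combines a criterion for least favourable priors, a computation of Bayes rules, the monotonicity of the second derivative of the risk up to $m_1$, and a discussion of three possible shapes of the risk. Jafari Jozani and Marchand (2007) built on this development to estimate parametric functions. For a single Bernoulli observation, Sheen and Mei (2020) replaced the Bayesian argument by a direct optimization. We know of no other proof for the whole class $C$.

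The estimator $\delta^*$, the threshold $m_0$, and the idea of obtaining $m_0$ from the slope of the risk at zero are all due to Marchand and Parsian. Our contribution is to divide the excess of the risk over its boundary value by $\theta-c$, where $c$ is the midpoint of the two values of $\delta^*$. For $m\le m_0$, the slope of this quotient is visibly smallest at $\theta=0$, and minimaxity follows. The argument uses no prior, no higher derivative and no classification of shapes. It also gives more: throughout $C$, and in a larger class $D$, the estimator $\delta^*$ is minimax if and only if $m\le m_0$. Section 2 reduces minimaxity to an inequality. Section 3 proves the inequality, recovers all three parts of the original theorem, and gives examples.

## 2. Preliminaries

Let $X=(X_1,\ldots,X_n)$ have nonnegative discrete components, possibly dependent, and probability function $p_\theta$. The parameter ranges over an interval $\Theta$ with least element $0$. We estimate $\theta$ under the constraint $\theta\in[0,m]$, where $0<m\in\Theta$, with risk $R(\theta,\delta)=E_\theta(\delta(X)-\theta)^2$. By Jensen's inequality, randomized estimators may be ignored. Derivatives at endpoints are one-sided.

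### 2.1. Distributional assumptions

Write $G(\theta)=P_\theta(X=0)$, where $0$ is the zero vector. This is the function $G(n,\theta)$ of Marchand and Parsian (2006).

**Definition 1.** Suppose that $G(0)=1$.

(a) The family $p_\theta$ belongs to Marchand and Parsian's class $C$ if $G$ is three times differentiable, with $G'<0$, $G''>0$ and $G'''<0$ on $\Theta$.

(b) It belongs to the class $D$ if $G$ is differentiable, $a=-G'(0)$ is positive, and $-a\le G'\le 0$ on $\Theta$.

Clearly $C\subset D$. For a family in $D$, we have $G(\theta)<1$ whenever $\theta>0$.

### 2.2. Minimaxity

Set
$$s=\sqrt{G(m)},\qquad d=\frac{m}{1+s},\qquad y=sd=m-d .$$
The estimator under study is
$$\delta^*(x)=\begin{cases}y & \text{if } x=0,\\ m & \text{if } x\ne 0.\end{cases}$$
We abbreviate its risk to $R(\theta)$. Note that $R(0)=y^2$ and $R(m)=s^2d^2=y^2$. The following reduction uses two standard devices, a two-point bound and a perturbation.

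**Lemma 1.** *For $p_\theta\in D$, the estimator $\delta^*$ is minimax iff $R\le y^2$ on $[0,m]$.*

**Proof.** An estimator $\delta$ with $\delta(0)\ge y$ has $R(0,\delta)\ge y^2$. One with $\delta(0)\le y$ has $R(m,\delta)\ge s^2d^2=y^2$. Hence the condition is sufficient.

Conversely, suppose that $M=\max_{[0,m]}R>y^2$. Since $R(m)=y^2$, there is an $\varepsilon\in(0,m)$ with $R+\varepsilon^2<M$ on $[m-\varepsilon,m]$. Replace the value $m$ of $\delta^*$ by $m-\varepsilon$. The risk remains $y^2$ at $0$, strictly decreases on $(0,m-\varepsilon)$ because $G<1$ there, and is at most $R+\varepsilon^2$ on $[m-\varepsilon,m]$. The new risk is continuous and less than $M$ throughout $[0,m]$, so $\delta^*$ is not minimax. $\square$

## 3. Main results

For $p_\theta\in D$, define, as in Marchand and Parsian (2006, Eq. (9)),
$$T(m)=m-\frac{2s(1+s)}{a(1+2s)},\qquad s=\sqrt{G(m)}. \tag{1}$$
The fraction increases with $s$, and $s$ is nonincreasing in $m$. Thus $T$ is continuous and strictly increasing, with $T(0)<0$. Let $m_0$ be its zero, with $m_0=\infty$ if there is none in $\Theta$. Then $m\le m_0$ iff $T(m)\le 0$.

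**Theorem 1.** *For squared error loss and $p_\theta\in D$, the estimator $\delta^*$ is minimax iff $m\le m_0$.*

**Proof.** Let $c=(y+m)/2=(s+\tfrac12)d$. The estimator $\delta^*$ equals $c-d/2$ with probability $G(\theta)$ and $c+d/2$ otherwise, so
$$R(\theta)=\frac{d^2}{4}+(\theta-c)^2+d(\theta-c)\bigl(2G(\theta)-1\bigr). \tag{2}$$
For $\theta\in[0,m]\setminus\{c\}$, put
$$H(\theta)=\frac{R(\theta)-y^2}{\theta-c}.$$
Then $H(0)=H(m)=0$. From (2) and $y=sd$,
$$H'(\theta)=1+2d\,G'(\theta)+\frac{(s^2-\frac14)d^2}{(\theta-c)^2}, \tag{3}$$
and in particular
$$H'(0)=\frac{4s}{1+2s}-\frac{2am}{1+s}=-\frac{2a}{1+s}\,T(m).$$

If $m>m_0$, then $H'(0)<0$. Hence $R-y^2=(\theta-c)H$ is positive just to the right of $0$, and $\delta^*$ is not minimax by Lemma 1.

If $m\le m_0$, the mean value theorem and (1) give
$$1-s^2=G(0)-G(m)\le am\le\frac{2s(1+s)}{1+2s}.$$
Cancelling $1+s$ and rearranging gives $1\le s+2s^2$, so $s\ge\frac12$. Since $G'(\theta)\ge G'(0)$ and $|\theta-c|\le c$ on $[0,m]$, every term of (3) is now smallest at $\theta=0$. Therefore $H'\ge H'(0)\ge 0$. As $H(0)=H(m)=0$, it follows that $H\ge 0$ on $[0,c)$ and $H\le 0$ on $(c,m]$. Thus $R-y^2=(\theta-c)H\le 0$ on both intervals, and $R(c)\le y^2$ by continuity. By Lemma 1, $\delta^*$ is minimax. $\square$

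To state the original theorem, let $z(\theta)=\theta G''(\theta)$ and $m_1=\inf\{\theta\in\Theta: z'(\theta)<0\}$ for $p_\theta\in C$. Its part (a) is no longer needed for minimaxity. We include it for completeness, with a verification that is essentially the original one.

**Corollary 1** (*Marchand and Parsian, 2006, Theorem 1*). *For squared error loss and $p_\theta\in C$:*

(a) *$R''$ is nondecreasing on $[0,m_1]\cap\Theta$.*

(b) *If $m\le m_0\wedge m_1$, then $\delta^*$ is minimax.*

(c) *If $m_0\le m_1$, which for finite $m_1$ is equivalent to $T(m_1)\ge 0$, then $\delta^*$ is minimax iff $m\le m_0$.*

**Proof.** Parts (b) and (c) are special cases of Theorem 1, and the equivalence of the two hypotheses in (c) holds because $T$ is strictly increasing. For (a), formula (2) is valid on all of $\Theta$ and gives
$$R'''=2d\bigl(3G''+(\theta-c)G'''\bigr)=2d\,\bigl(2G''+z'-cG'''\bigr),$$
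which is positive for $\theta<m_1$. $\square$

**Remark 1.** The Bayesian description can be recovered afterwards. Let $m\le m_0$, and put prior masses $s/(1+s)$ at $0$ and $1/(1+s)$ at $m$. The posterior mean is $ms^2/(s+s^2)=y$ when $X=0$, and $m$ otherwise. So $\delta^*$ is Bayes for this prior. Its Bayes risk $y^2$ equals the minimax risk, and the prior is therefore least favourable.

We close with some illustrations of Theorem 1.

**Example 1** (*Poisson and Binomial*). Independent Poisson($\theta$) observations have $G(\theta)=e^{-n\theta}$, and independent Bernoulli($\theta$) observations have $G(\theta)=(1-\theta)^n$. Both families lie in $D$ for every $n\ge1$, with $a=n$. In the Poisson case we recover the threshold $m_0\approx 0.912955/n$ of Marchand and Parsian (2006). For one Bernoulli observation, $m_0=3/4$, in agreement with Marchand and MacGibbon (2000) and Sheen and Mei (2020). At $m=3/4$ we have $s=\frac12$, so the bound on $s$ in the proof of Theorem 1 is attained.

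**Example 2** (*Negative Binomial and Waring*). For independent Negative Binomial observations with mean $\theta$ and known shape $\alpha>0$,
$$G(\theta)=\Bigl(\frac{\alpha}{\alpha+\theta}\Bigr)^{n\alpha},\qquad a=n .$$
The Waring model of Marchand and Parsian (2006, Example 1(e)) has the same $G$, with $\alpha=1$. Their Corollaries 2 and 3 give the exact range of minimaxity when $n\alpha$ is at least a constant close to $11.877$. Otherwise they give the sufficient condition $m\le m_1=\alpha/(1+n\alpha)$. By Theorem 1, the exact range is $m\le m_0$ for all $n$ and $\alpha$.

For instance, let $n\alpha=1$, as for one geometric observation. At $m=1/n$ we have $2s^2=1$, so $2s(1+s)=1+2s$ and $T(1/n)=0$. Hence $\delta^*$ is minimax iff $m\le 1/n$. This is twice the range given by $m_1=1/(2n)$.

**Example 3** (*Poisson mixtures*). Let $\Lambda\ge0$ have a known distribution with $0<E\Lambda<\infty$. Given $\Lambda$, let $X_1,\ldots,X_n$ be independent Poisson($\theta\Lambda$) variables. Then $G(\theta)=Ee^{-n\theta\Lambda}$, and dominated convergence gives $G'(\theta)=-nE(\Lambda e^{-n\theta\Lambda})$. The family lies in $D$, with $a=nE\Lambda$. Thus $\delta^*$ is minimax iff $m\le m_0$, with no assumption on the higher moments of $\Lambda$.
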